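# Implicit Regularization without Leave-One-Out Sequences: Short Proofs for Phase Retrieval, Matrix Completion, and Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Chi and Chen proved that spectrally initialized gradient descent, with no regularization, stays incoherent and converges linearly in phase retrieval, matrix completion and blind deconvolution. Their proofs track a family of auxiliary leave-one-out trajectories alongside the true one. We give short proofs of all three theorems that construct no such trajectories. Instead we compare two runs of the actual algorithm, on neighboring data sets, that leave the region of incoherence at the same time. An elementary lemma turns this comparison into a bound on the probability of leaving. The spectral initialization is handled within the same comparison, and the only outside inputs are standard matrix facts and concentration inequalities. The argument also saves logarithmic factors: for blind deconvolution, $\mu^2K\log^6m$ samples suffice in place of $\mu^2K\log^9m$.

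## 1 Introduction

### 1.1 Gradient descent for nonlinear systems

Phase retrieval, matrix completion and blind deconvolution each ask for a low-rank object given quadratic or bilinear measurements of its factors. The least-squares losses are nonconvex. Even near the truth, they are well conditioned only at points that are *incoherent*, that is, not unusually correlated with any one sampling vector.

Ma, Wang, Chi and Chen [1] showed that gradient descent stays among such points of its own accord. The difficulty is that the iterates depend on the sampling vectors. To remove the dependence, [1] defines a modified loss, initialization and trajectory for every sample or row. All these trajectories must be aligned with one another and controlled in a joint induction, whose base case needs a separate spectral perturbation analysis.

### 1.2 This paper

We prove the three main theorems of [1] in full, using none of its lemmas. The simplifications are as follows.

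| Ingredient of [1] | Replacement |
|---|---|
| Leave-one-out algorithms and their joint induction | Two runs with the same exit time (Lemma 1) |
| Separate incoherence analysis of the spectral method | Its fixed-point equation, within the same comparison |
| Hessian bounds along aligned directions, and perturbation theory for alignments | Coordinates in which the population step contracts (Lemmas 3 and 5) |
| Binning of Fourier vectors, with a second induction | One bound on a fixed random matrix, (B4) |

The gain is moderate for phase retrieval and large for the other two problems.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The largest row norm is $\|\cdot\|_{2,\infty}$, and the largest absolute row sum is $\|\cdot\|_{\infty\to\infty}$. The $j$th row of $X$ is $X_j$, and $\circ$ is the entrywise product.

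Each proof uses a sufficiently small constant $\gamma>0$. The constants $C$ and those hidden in $\lesssim$ do not depend on $\gamma$. For matrix completion they may depend on the condition number, as in [1]. The constants in the theorems are chosen after $\gamma$. We assume that the problem size exceeds a large constant, since otherwise the probability bounds are vacuous.

## 2 Comparing two runs: a case study

Here is the idea, informally, for phase retrieval. Suppose incoherence first fails at time $t$, and that the sampling vector $a_l$ is the worst offender. Freeze the other samples, and consider all values of $a_l$ for which this happens.

Every one of these runs is incoherent before time $t$, by definition. Local contraction therefore keeps any two of them close up to time $t$. Choose one as a reference. Each offending value of $a_l$ is then strongly correlated with the reference trajectory, which is a *fixed* list of vectors. Such values have small Gaussian measure.

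The reference plays the role of a leave-one-out trajectory. However, it does not have to be constructed, and its incoherence before time $t$ needs no proof.

## 3 Main results

### 3.1 Phase retrieval

Let $x^\star\in\mathbb R^n$ be fixed and $y_j=(a_j^\top x^\star)^2$, with $a_1,\dots,a_m$ i.i.d. $\mathcal N(0,I_n)$. Put
$$f(x)=\frac1{4m}\sum_j\big[(a_j^\top x)^2-y_j\big]^2,\qquad Y=\frac1m\sum_jy_ja_ja_j^\top .$$
Let $x^0$ be a leading eigenvector of $Y$ with $\|x^0\|^2=\lambda_1(Y)/3$, and let $x^{t+1}=x^t-\eta\nabla f(x^t)$.

**Theorem 1.** *Let $m\ge c_0n\log n$ and $\eta=c_1/(\|x^0\|^2\log n)$, where the constant $c_0$ is sufficiently large and the constant $c_1>0$ is sufficiently small. There are absolute constants $\varepsilon\in(0,1)$ and $c_2$ such that, with probability $1-O(mn^{-5})$, for all $t\ge0$,*
$$\min_\pm\|x^t\pm x^\star\|\le\varepsilon\big(1-\eta\|x^\star\|^2/2\big)^t\|x^\star\|,\qquad \max_j|a_j^\top(x^t-x^\star)|\le c_2\sqrt{\log n}\,\|x^\star\|.$$

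### 3.2 Low-rank matrix completion

Let $M^\star=U^\star\Sigma U^{\star\top}\in\mathbb R^{n\times n}$ be positive semidefinite of rank $r$, with extreme nonzero eigenvalues $\sigma_{\min}$ and $\sigma_{\max}=\kappa\sigma_{\min}$. Assume $\|U^\star\|_{2,\infty}\le\sqrt{\mu r/n}$, and put $X^\star=U^\star\Sigma^{1/2}$.

The symmetric set $\Omega$ contains each pair $j\le k$ independently with probability $p$. We observe $Y=M^\star+E$ on $\Omega$. The symmetric noise $E$ is independent of $\Omega$, and its entries for $j\le k$ are independent and centered, with sub-Gaussian norm at most $\sigma$.

Let $\mathcal P_\Omega$ zero out the entries outside $\Omega$, and let $U^0\Sigma^0U^{0\top}$ be the top-$r$ eigendecomposition of $p^{-1}\mathcal P_\Omega(Y)$. The algorithm is
$$X^0=U^0(\Sigma^0)^{1/2},\qquad X^{t+1}=X^t-\frac\eta p\,\mathcal P_\Omega(X^tX^{t\top}-Y)X^t .$$
Let $H^t$ minimize $\|X^tH-X^\star\|_{\rm F}$ over orthogonal $H$.

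**Theorem 2.** *Let $\kappa$ be a fixed constant. Suppose that, for $C_0$ large and $c_0$ small enough,*
$$np\ge C_0(\mu^3r^3\log n+\log^2n),\qquad \sigma\sqrt{n/p}\le c_0\,\sigma_{\min}/\sqrt{\mu r\log n}.$$
*Let $0<\eta\le2/(25\kappa\sigma_{\max})$ and $1-\eta\sigma_{\min}/5\le\rho<1$, and put*
$$\varepsilon_t=\rho^t\frac{\mu r}{\sqrt{np}}+\frac\sigma{\sigma_{\min}}\sqrt{\frac np}.$$
*For some constant $C_1$, with probability $1-O(n^{-3})$, the errors $\Delta^t=X^tH^t-X^\star$ satisfy, for all $0\le t\le T=O(n^5)$,*
$$\|\Delta^t\|_{\rm F}\le C_1\varepsilon_t\|X^\star\|_{\rm F},\quad \|\Delta^t\|_{2,\infty}\le C_1\varepsilon_t\sqrt{\log n}\,\|X^\star\|_{2,\infty},\quad \|\Delta^t\|\le C_1\varepsilon_t\|X^\star\|.$$

The hypotheses of [1, Theorem 2] are $np\gg\mu^3r^3\log^3n$ and $\sigma\sqrt{n/p}\ll\sigma_{\min}/\sqrt{\kappa^3\mu r\log^3n}$. They imply those above.

### 3.3 Blind deconvolution

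Let $h^\star,x^\star\in\mathbb C^K$ have equal norms, and let $y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j$ for $j\le m$. The rows $a_j^{\mathsf H}$ of $A$ are i.i.d. standard complex Gaussian. The matrix $B$, with rows $b_j^{\mathsf H}$, consists of the first $K$ columns of the unitary $m\times m$ DFT matrix. Put $\mu=\sqrt m\,\|Bh^\star\|_\infty/\|h^\star\|$.

Choose $\|h^0\|=\|x^0\|$ so that $h^0x^{0\mathsf H}$ is the best rank-one approximation of $M=\sum_jy_jb_ja_j^{\mathsf H}$. With $G^t=\sum_j(b_j^{\mathsf H}h^tx^{t\mathsf H}a_j-y_j)b_ja_j^{\mathsf H}$, the iteration is
$$h^{t+1}=h^t-\eta\,\frac{G^tx^t}{\|x^t\|^2},\qquad x^{t+1}=x^t-\eta\,\frac{G^{t\mathsf H}h^t}{\|h^t\|^2}.$$
Write $z=(h,x)$ and $\operatorname{dist}(z^t,z^\star)=\min_\alpha\|(h^t/\bar\alpha,\alpha x^t)-z^\star\|$, with minimizer $\alpha^t$.

**Theorem 3.** *Fix $\eta\in(0,1/2]$, and let $m\ge C_0\mu^2K\log^6m$ with $C_0$ large enough. There are positive constants $c_1,c_2,C_1$ such that, with probability at least $1-c_1m^{-5}-c_1me^{-c_2K}$, for all $t\ge0$,*
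$$\operatorname{dist}(z^t,z^\star)\le C_1\Big(1-\frac\eta4\Big)^t\frac{\|z^\star\|}{\log^2m},$$
$$\|A(\alpha^tx^t-x^\star)\|_\infty\le\frac{C_1\|x^\star\|}{\log^{3/2}m},\qquad \big\|Bh^t/\overline{\alpha^t}\big\|_\infty\le C_1\frac{\mu\log^2m}{\sqrt m}\|h^\star\|.$$

This contains [1, Theorem 3], which has $\log^9m$ in the sample size and the rate $1-\eta/16$.

## 4 Related work

Leave-one-out analysis appears in robust regression [2], phase synchronization [3] and entrywise eigenvector bounds [4]. The last of these supplies part of the base case in [1]. From [1] we keep the notion of a region of incoherence and contraction (RIC) and the principle that contraction yields stability. We also reuse four smaller devices from it: the treatment of very late iterations, the splitting of the linear map in Lemma 3, the Dirichlet kernel bound, and the starting decomposition in Lemma 7.

- *Phase retrieval.* The algorithm is due to Candès, Li and Soltanolkotabi [5]. The estimates (P1)–(P3) below are of a standard kind; see [1, 5].
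- *Matrix completion.* Chen, Liu and Li [6] streamlined parts of [1] and reached $np\gtrsim\mu^2r^2\log n$ in the noiseless rectangular case, which is better in $\mu r$ than Theorem 2. We follow them in using the spectral inequality (6), which goes back to [7, 8]. Their proof retains leave-one-out sequences, as do [9, 10]. Cui and Xu [11] handle the rotational ambiguity by a penalty whose gradient vanishes at aligned points. Their general theorems assume regularity of the loss and a suitable initialization.
- *Blind deconvolution.* The two estimates in (B2) originate in [12, 13]. Chen, Fan, Wang and Yan [14] treat noise, for a variant of the algorithm, with $m\gtrsim\mu^2K\log^9m$.

Comparing outputs on neighboring data sets is the idea behind algorithmic stability [15]. Asking for stability only on a good set appears in [16, 17]. Lemma 1 is in this spirit, but it is applied on the *failure* event. We do not know of an earlier use of it for these problems.

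## 5 A general recipe for trajectory analysis

### 5.1 General model

Suppose that for each $l\le k$ the data can be written as $\omega=(\xi_l,\zeta_l)$, where the *block* $\xi_l$ is independent of the remainder $\zeta_l$. Different blocks may overlap. Two data sets are *$l$-neighbors* if they have the same $\zeta_l$.

Let $\mathcal B$ be an event. For $\omega\in\mathcal B$ and any value $\xi$ of the $l$th block, let $\varphi_l(\xi,\omega)\in[0,\infty)$ be a measurable *score*. It will measure the correlation of $\xi$ with the trajectory computed from $\omega$. Put
$$\Theta=\Theta(\omega)=\max_l\varphi_l(\xi_l,\omega).$$
Primes denote quantities computed from a second data set $\omega'$.

**Lemma 1.** *Suppose that $\inf_{\mathcal B}\Theta>0$ and that, for every $l$:*

*(a) for each fixed $\omega'\in\mathcal B$, a fresh block $\xi$ satisfies $\mathbb P\{\varphi_l(\xi,\omega')\ge\Theta'/4\}\le q$;*

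*(b) all $l$-neighbors $\omega,\omega'\in\mathcal B$ satisfy $\varphi_l(\xi_l,\omega)-\varphi_l(\xi_l,\omega')\le(\Theta+\Theta')/6$.*

*Then $\mathbb P(\mathcal B)\le kq$.*

*Proof.* Let $\mathcal B_l$ be the part of $\mathcal B$ where the maximum defining $\Theta$ is attained at $l$. Fix $\zeta_l$ and consider the corresponding section of $\mathcal B_l$. If it is nonempty, choose $\omega'$ in it with $\Theta'$ at most twice the infimum of $\Theta$ over the section. By (b), every $\omega$ in the section satisfies
$$\varphi_l(\xi_l,\omega')\ge\Theta-(\Theta+\Theta')/6\ge\Theta/2\ge\Theta'/4 .$$
By (a), the section has probability at most $q$. Fubini's theorem gives $\mathbb P(\mathcal B_l)\le q$. ∎

### 5.2 Outline of the recipe

- **Step 1.** On a high-probability event $\mathcal E$, establish contraction in the RIC.
- **Step 2.** Define the exit time $\tau$ and a score that is large on $\mathcal B=\mathcal E\cap\{\tau=t\}$.
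- **Step 3.** Check (a) by a tail bound and (b) by contraction.

In Sections 7 and 8 the initialization is a fixed point of the population step, perturbed by the sampling error at the origin. We regard it as an extra step $s={\rm in}$, leading from time $0$ to time $0$, and write $[t)=\{{\rm in},0,\dots,t-1\}$. Iterates and error levels indexed by "in" are those of time $0$. If $\varepsilon_{s+1}\ge(1-\eta/5)\varepsilon_s$, then
$$u_{s+1}\le(1-\eta/4)u_s+\eta a\varepsilon_s\ \text{ for } s\in[t)\quad\Longrightarrow\quad u_s\le20a\varepsilon_s\ \text{ for } 0\le s\le t. \tag{1}$$
Indeed, the case $s={\rm in}$ reads $u_0\le4a\varepsilon_0$, and the rest is induction.

## 6 Analysis for phase retrieval

Scale so that $\|x^\star\|=1$, put $L=\log n$, and assume $m\le n^5$, as we may. We will bound $|a_j^\top x^t|$, which is unaffected by a global sign. So we may also assume $\langle x^0,x^\star\rangle\ge0$.

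### 6.1 Step 1: local geometry

By Appendix A.1, the following event $\mathcal E$ has probability $1-O(mn^{-10})$.

- **(P1)** $\|a_j\|\le2\sqrt n$ and $y_j\le25L$ for all $j$, and $\|\frac1m\sum_ja_ja_j^\top\|\le2$.
- **(P2)** $\|Y-I-2x^\star x^{\star\top}\|\le\gamma$.
- **(P3)** $\frac1m\sum_{j\ne l}(a_j^\top x)^2a_ja_j^\top\succeq(1-\gamma)\|x\|^2I+2xx^\top$ for all $l$ and $x$.

By (P2) and the Weyl and Davis–Kahan inequalities, $x^0$ lies in the ball $\mathcal U$ of radius $C\gamma$ about $x^\star$. Let $f_l$ and $Y_l$ be $f$ and $Y$ without their $l$th terms.

**Lemma 2.** *Assume $\mathcal E$, and let $g$ be $f$ or $f_l$. Consider the convex set of $x\in\mathcal U$ with $|a_j^\top x|\le40\sqrt L$ for all samples $j$ in $g$. On this set, $I\preceq\nabla^2g\preceq9600L\,I$. Hence $x\mapsto x-\eta\nabla g(x)$ is $(1-\eta)$-Lipschitz there, and it fixes $x^\star$.*

*Proof.* The Hessian is $\frac1m\sum_j[3(a_j^\top x)^2-y_j]a_ja_j^\top$. The upper bound follows from (P1). By (P3) and (P2), the Hessian is at least $3(1-\gamma)\|x\|^2I+6xx^\top-Y\succeq(2-C\gamma)I$. ∎

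### 6.2 Step 2: the exit time

Let $\tau$ be the first $t$ with $\max_j|a_j^\top x^t|>40\sqrt L$. On $\mathcal E$, Lemma 2 gives $\|x^s-x^\star\|\le C\gamma(1-\eta)^s$ for $s\le\tau$. Thus Theorem 1 holds on $\mathcal E\cap\{\tau=\infty\}$. A finite $\tau\ge n$ is impossible, since it would give $|a_j^\top x^\tau|\le5\sqrt L+2\sqrt n\,e^{-\eta n}<40\sqrt L$.

For $t<n$, take $\mathcal B=\mathcal E\cap\{\tau=t\}$, the blocks $\xi_l=a_l$, and
$$\varphi_l(a,\omega)=\max_{s\le t}|a^\top x^s|.$$
Then $\Theta>40\sqrt L$ on $\mathcal B$.

### 6.3 Step 3: comparing two runs

**(a)** Since $\|x'^s\|\le2$, the Gaussian tail bound gives $q=2n\cdot n^{-12.5}$.

**(b)** Let $\omega,\omega'\in\mathcal B$ be $l$-neighbors, so that they share $f_l$ and $Y_l$. Put $d=L\sqrt n\,(\Theta+\Theta')/m$. We claim that $\|x^s-x'^s\|\lesssim d$ for $s\le t$.

By (P2), the map $G(x)=\|x\|^2x-Y_lx/3$ has Jacobian $\|x\|^2I+2xx^\top-Y_l/3\succeq I/2$ on $\mathcal U$. The equation $Yx^0=3\|x^0\|^2x^0$ gives $G(x^0)=y_l(a_l^\top x^0)a_l/(3m)$, which has norm $\lesssim d$. The same bound holds for $G(x'^0)$. Hence $\|x^0-x'^0\|\lesssim d$.

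Now let $s<t$. In either run, the $l$th term of the gradient has norm $\lesssim L^{3/2}\sqrt n/m\lesssim d$. To compare the step sizes, test $Y_l$ on $x^0$. This gives $0\le\lambda_1(Y)-\lambda_1(Y_l)\lesssim L^2/m$, and likewise for $Y'$. Therefore
$$|\eta-\eta'|\,\|\nabla f_l(x'^s)\|\lesssim\eta L^3/m\lesssim\eta d.$$
Lemma 2, applied to $f_l$, now yields
$$\|x^{s+1}-x'^{s+1}\|\le(1-\eta)\|x^s-x'^s\|+C\eta d,$$
which proves the claim. The two scores thus differ by at most $C\|a_l\|d\lesssim(nL/m)(\Theta+\Theta')$. This is (b) when $c_0$ is large.

By Lemma 1 and a sum over $t<n$, we have $\mathbb P(\mathcal E,\tau<\infty)=O(mn^{-10})$. Theorem 1 follows. ∎

## 7 Analysis for matrix completion

Scale so that $\sigma_{\min}=1$. Put $L=\log n$, $\nu=\mu r$ and $\beta=\|X^\star\|_{2,\infty}\lesssim\sqrt{\nu/n}$. The hypotheses allow us to assume
$$\varepsilon_0\sqrt{\nu L}\le\gamma^2. \tag{2}$$
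Let $W_{jk}=p^{-1}\mathbf 1\{(j,k)\in\Omega\}-1$ and $\tilde E=p^{-1}\mathcal P_\Omega(E)$. For $X\in\mathbb R^{n\times r}$, define
$$D=XX^\top-M^\star,\qquad S=DX^\star,\qquad N(X)=\tilde E-W\circ D .$$
The gradient at $X$ is $DX-N(X)X$. Also $p^{-1}\mathcal P_\Omega(Y)=M^\star+N(0)$, so the initialization satisfies $D^0X^0=N(0)X^0$.

Call $X$ *aligned* if $X^\top X^\star$ is symmetric positive semidefinite. The SVD solution of the Procrustes problem shows that $X^tH^t$ is aligned. The iteration commutes with rotations, and $S$ is invariant under them, so from now on $X^t$ denotes $X^tH^t$.

Set $\Phi^{\rm in}(X)=N(0)X$ and $\Phi^s(X)=N(X)X$ for $s\ge0$. Then, up to a rotation,
$$X^{s+1}=X^s-\eta(D^sX^s-F^s),\qquad F^s=\Phi^s(X^s),\qquad s={\rm in},0,1,\dots \tag{3}$$

### 7.1 Step 1: local geometry

For matrices with $n$ rows, define
$$\|Z\|_\diamond=\|Z\|+\frac{\|Z\|_{2,\infty}}{4\beta\sqrt{\kappa L}}.$$
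Note that $\|ZZ'\|_\diamond\le\|Z\|_\diamond\|Z'\|$ and $\|X^\star\|_\diamond\lesssim1$.

**Lemma 3 (population step).** *Let $X,X'$ be aligned, and suppose that $S,S',F,F'\in\mathbb R^{n\times r}$ have operator norm at most $\gamma$. Then*
$$\|X-X^\star\|_\diamond\lesssim\|S\|_\diamond,\qquad\|X-X'\|_{\rm F}\lesssim\|S-S'\|_{\rm F}. \tag{4}$$
*If $S^+$ corresponds to $X^+=X-\eta(DX-F)$, and $S'^+$ is defined likewise, then*
$$\begin{aligned}\|S^+\|_\diamond&\le(1-\eta/2)\|S\|_\diamond+C\eta\|F\|_\diamond,\\ \|S^+-S'^+\|_{\rm F}&\le(1-\eta/2)\|S-S'\|_{\rm F}+C\eta\|F-F'\|_{\rm F}.\end{aligned} \tag{5}$$

*Proof.* We have $X(X^\top X^\star)=X^\star\Sigma+S$. By alignment, $(X^\top X^\star)^2=P:=\Sigma^2+X^{\star\top}S\succeq I/2$. Thus $X=(X^\star\Sigma+S)P^{-1/2}$, that is,
$$X-X^\star=SP^{-1/2}+X^\star\Sigma\,(P^{-1/2}-\Sigma^{-1}).$$
By the resolvent identity, the map $P\mapsto P^{-1/2}=\frac1\pi\int_0^\infty(P+uI)^{-1}u^{-1/2}du$ is Lipschitz on $\{P\succeq I/2\}$, in both the operator and Frobenius norms. This gives (4), and also $\|X-X^\star\|\lesssim\gamma$. Since $D=(X-X^\star)X^\top+X^\star(X-X^\star)^\top$, it follows that
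$$\|D\|\lesssim\gamma,\qquad\|D\|_\diamond\lesssim\|S\|_\diamond,\qquad\|D-D'\|_{\rm F}\lesssim\|S-S'\|_{\rm F}.$$

Expanding $X^+X^{+\top}$ gives $S^+=\mathcal LS+\eta RX^\star$, where
$$\mathcal LS=S-\eta(S\Sigma+M^\star S),\qquad R=FX^\top+XF^\top-2D^2+\eta(DX-F)(DX-F)^\top .$$
Bounding each product, and using $\|X\|_\diamond\lesssim1+\|S\|_\diamond$, we get
$$\|R\|_\diamond\lesssim\|F\|_\diamond+\gamma\|S\|_\diamond,\qquad\|R-R'\|_{\rm F}\lesssim\|F-F'\|_{\rm F}+\gamma\|S-S'\|_{\rm F}.$$
The identity $\mathcal LS=\frac12S(I-2\eta\Sigma)+\frac12(I-2\eta M^\star)S$ shows that $\mathcal L$ contracts the operator and Frobenius norms by $1-\eta$. Moreover,
$$\|\mathcal LS\|_{2,\infty}\le(1-\eta)\|S\|_{2,\infty}+\eta\beta\sqrt\kappa\,\|S\|,$$
so $\mathcal L$ contracts $\|\cdot\|_\diamond$ by $1-3\eta/4$. This proves (5). ∎

By Appendix A.2, the following event $\mathcal E$ has probability $1-O(n^{-10})$.

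- **(M1)** $\|W\|\lesssim\sqrt{n/p}$ and $\|\tilde E\|\lesssim\sigma\sqrt{n/p}$.
- **(M2)** $\sum_k|W_{jk}|\le3n$ and $\|X^{\star\top}\operatorname{diag}(W_j)X^\star\|\le\gamma$ for all $j$.

For any vectors $u_j,v_k$, working coordinatewise and applying Cauchy–Schwarz gives
$$\Big|\sum_{j,k}W_{jk}\langle u_j,v_k\rangle\Big|\le\|W\|\Big(\sum_j\|u_j\|^2\Big)^{1/2}\Big(\sum_k\|v_k\|^2\Big)^{1/2}. \tag{6}$$
In particular, $\|W\circ(ZZ'^\top)\|\le\|W\|\|Z\|_{2,\infty}\|Z'\|_{2,\infty}$. Hence $\|N(0)\|\lesssim\varepsilon_0$ on $\mathcal E$, and Weyl's inequality gives $\|D^0\|\le2\|N(0)\|\lesssim\varepsilon_0$.

The RIC at time $s$ is
$$\mathcal R_s=\{X\text{ aligned}:\ \|S\|_\diamond\le\varepsilon_s/\gamma\}.$$

**Lemma 4 (sampling error).** *Every $X\in\mathcal R_s$ has $\|D\|_\infty\lesssim\varepsilon_s\sqrt{p/n}$. On $\mathcal E$ it also has $\|N(X)\|\lesssim\varepsilon_s$, and $\Phi^s$ is $C\gamma$-Lipschitz on $\mathcal R_s$ in the Frobenius norm.*

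*Proof.* Put $\Delta=X-X^\star$. By (4), $\|\Delta\|_{2,\infty}\lesssim\beta\sqrt L\,\varepsilon_s/\gamma$. Together with (2), this gives
$$\|X\|_{2,\infty}\lesssim\beta,\qquad\|\Delta\|_{2,\infty}\lesssim\gamma/\sqrt n,\qquad\beta\|\Delta\|_{2,\infty}\lesssim\varepsilon_s\sqrt{p/n}.$$
The first two claims follow from $D=\Delta X^\top+X^\star\Delta^\top$, (M1) and (6).

For $X'\in\mathcal R_s$ and $V=X-X'$, we have
$$\Phi^s(X)-\Phi^s(X')=N(X)V-\big(W\circ(X'V^\top)\big)X'-\big(W\circ(VX^\top)\big)X'.$$
The first term has norm $\lesssim\varepsilon_s\|V\|_{\rm F}$. The inner product of the second with a matrix $Z$ is $\sum_{j,k}W_{jk}\langle X'_j\otimes Z_j,V_k\otimes X'_k\rangle$. By (6), its modulus is $\lesssim\varepsilon_0\|Z\|_{\rm F}\|V\|_{\rm F}$.

Row $j$ of the third term is $V_jX^\top\operatorname{diag}(W_j)X'$. Let $G=\operatorname{diag}(|W_j|)^{1/2}$. By (M2) and $|W_{jk}|\le W_{jk}+2$, we have $\|GX^\star\|\lesssim1$ and $\|G\Delta\|+\|G\Delta'\|\lesssim\gamma$. Expanding around $X^\star$ and using (M2) again gives $\|X^\top\operatorname{diag}(W_j)X'\|\lesssim\gamma$. ∎

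The linear map $\Phi^{\rm in}$ is $C\gamma$-Lipschitz everywhere, since $\|N(0)\|\lesssim\varepsilon_0$.

### 7.2 Step 2: the exit time

Let $\tau$ be the first $t$ with $X^t\notin\mathcal R_t$. For $t<\tau$, (4) gives the operator and row bounds of Theorem 2. The Frobenius bound then follows from $\|X^\star\|_{\rm F}\ge\sqrt r$.

Fix $t\le T$ and let $\mathcal B=\mathcal E\cap\{\tau=t\}$. The block $\xi_l$ consists of the sampling indicators and noise in row $l$, and hence also in column $l$. Row $l$ of $\Phi^s(X)$ depends on the data only through this block. Denote it by $\Phi^s_l(\xi_l;X)$, and define
$$\varphi_l(\xi,\omega)=\max_{s\in[t)}\frac{\|\Phi^s_l(\xi;X^s)\|}{\varepsilon_s},\qquad\text{so that}\qquad\Theta=\max_{s\in[t)}\frac{\|F^s\|_{2,\infty}}{\varepsilon_s}.$$

On $\mathcal B$ we have $\|S^s\|\le\gamma$ and $\|F^s\|\lesssim\varepsilon_s$ for all $s\in[t)$. So (3), (5) and (1) give
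$$\|S^s\|_\diamond\lesssim\varepsilon_s\Big(1+\frac\Theta{\beta\sqrt L}\Big),\qquad0\le s\le t.$$
Since $\|S^t\|_\diamond>\varepsilon_t/\gamma$, this forces $\beta\sqrt L\lesssim\gamma\Theta$. In particular $\inf_{\mathcal B}\Theta>0$. By (4) and (2), we also get
$$\sqrt L\,\|X^s\|_{2,\infty}\lesssim\sqrt L\,(\beta+\varepsilon_0\Theta)\lesssim\gamma\Theta,\qquad s\in[t). \tag{7}$$

### 7.3 Step 3: comparing two runs

**(a)** Fix $\omega'\in\mathcal B$ and $s\in[t)$. For a fresh block,
$$\Phi^s_l(\xi;X'^s)=\sum_k(\tilde E_{lk}+c_kW_{lk})X'^s_k,$$
where $c_k=M^\star_{lk}$ if $s={\rm in}$ and $c_k=-D'^s_{lk}$ otherwise. In both cases $\sigma+|c_k|\lesssim\varepsilon_s\sqrt{p/n}$.

After the noise is truncated as in Appendix A.2, the scalar coefficients have variance $\lesssim\varepsilon_s^2/n$ and modulus $\lesssim\varepsilon_s\sqrt{L/(np)}\le\varepsilon_s/\sqrt L$. By Bernstein's inequality and (7), with probability $1-O(n^{-20})$ the sum has norm
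$$\lesssim\varepsilon_s\sqrt L\,\|X'^s\|_{2,\infty}\lesssim\gamma\varepsilon_s\Theta'.$$
Thus (a) holds with $q=O((t+1)n^{-20})$.

**(b)** Let $\omega,\omega'\in\mathcal B$ be $l$-neighbors, and put $u_s=\|S^s-S'^s\|_{\rm F}$. By the Lipschitz bounds and (4), for $s\in[t)$,
$$\|F^s-\Phi^s(X'^s)\|_{\rm F}\lesssim\gamma u_s. \tag{8}$$
Next, $\Phi^s(X'^s)-F'^s=(N-N')X'^s$, where $N$ and $N'$ are both evaluated at $X'^s$, or both at $0$ if $s={\rm in}$. The matrix $N-N'$ has norm $\lesssim\varepsilon_s$ and is supported on row and column $l$.

By (7), the rows of $(N-N')X'^s$ other than $l$ therefore have total norm $\lesssim\varepsilon_s\|X'^s_l\|\lesssim\varepsilon_s\Theta'$. By (8), row $l$ has norm at most $\varepsilon_s(\Theta+\Theta')+C\gamma u_s$. Altogether,
$$\|F^s-F'^s\|_{\rm F}\lesssim\gamma u_s+\varepsilon_s(\Theta+\Theta').$$
Now (5) and (1) give $u_s\lesssim\varepsilon_s(\Theta+\Theta')$. By (8), the two scores differ by at most $C\gamma(\Theta+\Theta')$, which is (b).

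Lemma 1 yields $\mathbb P(\mathcal E,\tau\le T)=O((T+1)^2n^{-19})=O(n^{-9})$. Theorem 2 follows. ∎

## 8 Analysis for blind deconvolution

Scale so that $\|h^\star\|=\|x^\star\|=1$. Put $L=\log m$, $\theta=\mu\sqrt{K/m}$ and $\beta=\mu L^2/\sqrt m$, and note that $\mu\ge1$. The hypothesis allows us to assume
$$\theta L^3\le\gamma^2,\qquad\text{equivalently}\qquad\sqrt K\beta\le\gamma^2/L. \tag{9}$$
We may also assume $K\ge20L$, since otherwise the theorem is vacuous for $c_1\ge1$ and $c_2=1/20$.

Let $\mathcal A(Z)=(b_j^{\mathsf H}Za_j)_j$. Then $\mathcal A(hx^{\mathsf H})=Bh\circ\overline{Ax}$ and $\mathcal A^*(v)=B^{\mathsf H}\operatorname{diag}(v)A$. Define
$$D=hx^{\mathsf H}-h^\star x^{\star\mathsf H},\qquad N(z)=(I-\mathcal A^*\mathcal A)D.$$
Thus $G^t=D^t-N(z^t)$ and $M=h^\star x^{\star\mathsf H}+N(0)$.

The iteration commutes with the rescaling $(h,x)\mapsto(h/\bar\alpha,\alpha x)$. We use the *normalized* representative, for which $x^{\star\mathsf H}x=1$. Write $e=z-z^\star=(u,w)$, so that $w\perp x^\star$.

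Given $F=(F_1,F_2)$, let $z^+=z^\star+e^+$ be the normalization of
$$\hat h=h-\eta\frac{Dx-F_1}{\|x\|^2},\qquad\hat x=x-\eta\frac{D^{\mathsf H}h-F_2}{\|h\|^2}. \tag{10}$$
That is, $z^+=(\bar\alpha\hat h,\hat x/\alpha)$ with $\alpha=x^{\star\mathsf H}\hat x$.

Set $\Phi^s(z)=(Nx,N^{\mathsf H}h)$, where $N=N(z)$ for $s\ge0$ and $N=N(0)$ for $s={\rm in}$. Then $z^{s+1}$ arises from $z^s$ by (10) with $F^s=\Phi^s(z^s)$. For $s={\rm in}$, this is the pair of singular vector equations of $M$.

### 8.1 Step 1: local geometry

**Lemma 5 (population step).** *If $e,e',F,F'$ have norm at most $\gamma$, then $|\alpha-1|\lesssim\eta\gamma$ and*
$$\|e^+-e'^+\|\le(1-\eta/2)\|e-e'\|+C\eta\|F-F'\|.$$

*Proof.* Let $P=I-x^\star x^{\star\mathsf H}$. Substituting the definition of $D$ into (10) gives $\hat h=h+\eta k$ and $\alpha=1+\eta a$, where
$$k=\frac{h^\star+F_1}{1+\|w\|^2}-h,\qquad a=\frac{x^{\star\mathsf H}F_2-u^{\mathsf H}h}{\|h\|^2}.$$
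In particular $|a|\lesssim\gamma$. It also gives $e^+=e+\eta\Psi(e,F)$, with
$$\Psi(e,F)=\Big(k+\bar a\hat h,\ \ \frac{PF_2/\|h\|^2-(1+a)w}{1+\eta a}\Big).$$
This formula involves only sums, products, inner products and division by numbers near $1$. Its first and second real derivatives near the origin are therefore bounded by absolute constants. Furthermore,
$$\Psi(e,0)=-(u+h^\star h^{\star\mathsf H}u,\ w)+O(\|e\|^2).$$
So at the origin $I+\eta\,\partial_e\Psi$ is self-adjoint, with eigenvalues in $\{1-\eta,1-2\eta\}$. Its norm is thus at most $1-\eta+C\eta\gamma$ on the convex set in question. The mean value theorem completes the proof. ∎

Let $Q=BB^{\mathsf H}$ and $\Lambda=\operatorname{diag}(|Ax^\star|^2)-I$. Let $\mathcal P$ be the orthogonal projection onto the matrices of the form $\dot hx^{\star\mathsf H}+h^\star\dot x^{\mathsf H}$. By Appendix A.3, the following event $\mathcal E$ has probability $1-O(m^{-10})$.

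- **(B1)** $\|a_j\|\le2\sqrt K$ and $|a_j^{\mathsf H}x^\star|\le5\sqrt L$ for all $j$.
- **(B2)** $\|\mathcal P(I-\mathcal A^*\mathcal A)\mathcal P\|\lesssim\theta L$ and $\|N(0)\|\lesssim\theta L$.
- **(B3)** $\|\operatorname{diag}(v)A\|\lesssim\sqrt L\,\|v\|+\sqrt K\,\|v\|_\infty$ for all $v\in\mathbb C^m$.
- **(B4)** $\|Q\|_{\infty\to\infty}\lesssim L$ and $\|Q\Lambda Q\|_{\infty\to\infty}\lesssim\theta L^2$.

Moreover, (B1)–(B3) persist if one $a_l$ is replaced by $0$.

On $\mathcal E$ we have $\|D^0\|\le2\|N(0)\|$, so $z^0$ can be normalized. The identities $u=Dx^\star$ and $hw^{\mathsf H}=DP$ then give
$$\|e^0\|\lesssim\gamma^2L^{-2}. \tag{11}$$
The RIC is the convex set
$$\mathcal R=\big\{z\text{ normalized}:\ \|e\|\le\gamma L^{-2},\ \ \|Aw\|_\infty\le\gamma L^{-3/2},\ \ \|Bh\|_\infty\le\beta/\gamma\big\}.$$

**Lemma 6 (sampling error).** *Under (B1)–(B3), $\Phi^{\rm in}$ is $C\gamma$-Lipschitz everywhere, and $\Phi^s$ is $C\gamma$-Lipschitz on $\mathcal R$ for $s\ge0$.*

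*Proof.* The first claim follows from (B2). For the second, let $J_z(\dot h,\dot x)=\dot hx^{\mathsf H}+h\dot x^{\mathsf H}$, with adjoints taken for the real inner products. Then $\Phi^s(z)=J_z^*N(z)$, and
$$\Phi^s(z)-\Phi^s(z')=J_{z-z'}^*N(z)+J_{z'}^*(I-\mathcal A^*\mathcal A)J_{(z+z')/2}\,(z-z'). \tag{12}$$

For $z\in\mathcal R$ we have $\|J_z-J_{z^\star}\|\lesssim\gamma$. Also $\mathcal A(J_z-J_{z^\star})(\dot h,\dot x)=B\dot h\circ\overline{Aw}+Bu\circ\overline{A\dot x}$. So (B3) and (9) give
$$\|\mathcal A(J_z-J_{z^\star})\|\lesssim\|Aw\|_\infty+\sqrt L\,\|u\|+\sqrt K\beta/\gamma\lesssim\gamma.$$
By (B2), $\|\mathcal AJ_{z^\star}\|\lesssim1$. In the last term of (12) we may therefore replace both $J$'s by $J_{z^\star}$ at a cost $C\gamma\|z-z'\|$. By (B2), what remains is $\lesssim\theta L\|z-z'\|$.

The first term of (12) has norm at most $\|N(z)\|\|z-z'\|$. Since $D=J_{(z+z^\star)/2}\,e$, we have $\|D\|+\|\mathcal AD\|\lesssim\|e\|$. Also $\|\mathcal AD\|_\infty\lesssim\sqrt L\beta/\gamma$. Hence (B3) and (9) give
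$$\|N(z)\|\le\|D\|+\|\operatorname{diag}(\mathcal AD)A\|\lesssim\sqrt L\,\|e\|+\sqrt{KL}\,\beta/\gamma\lesssim\gamma.\qquad∎$$

**Lemma 7.** *On $\mathcal E$ we have $\|Bh^0\|_\infty\lesssim\beta(1+\|Aw^0\|_\infty)$. If $z^s\in\mathcal R$ with $s\ge0$, then $\|e^{s+1}\|\le(1-\eta/4)\|e^s\|$ and $\|Bh^{s+1}\|_\infty\le\beta/\gamma$.*

*Proof.* By (B1) and (B4), any normalized $z$ satisfies $\|Q(y\circ Ax)\|_\infty\lesssim\beta(1+\|Aw\|_\infty)$. The first claim follows from $\|x^0\|^2Bh^0=BMx^0=Q(y\circ Ax^0)$. The second follows from Lemmas 5 and 6 with $z'=z^\star$.

For the third, drop the index $s$. The gradient step reads
$$B\hat h=Bh-\eta\|x\|^{-2}\big[Q(|Ax|^2\circ Bh)-Q(y\circ Ax)\big].$$
Since $QBh=Bh$,
$$Q(|Ax|^2\circ Bh)=Bh+Q\Lambda Q\,Bh+Q\big((|Ax|^2-|Ax^\star|^2)\circ Bh\big).$$
The entries of $|Ax|^2-|Ax^\star|^2$ have modulus $\lesssim\gamma/L$. By (B4), the last two terms thus have sup norm $\lesssim\gamma\|Bh\|_\infty\le\beta$. Including the factor $\bar\alpha$, we obtain
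$$\|Bh^{s+1}\|_\infty\le(1+C\eta\gamma)\big[(1-\eta)\beta/\gamma+C\eta\beta\big]\le\beta/\gamma.\qquad∎$$

### 8.2 Step 2: the exit time

Let $\tau$ be the first $t$ with $\|Aw^t\|_\infty>\gamma L^{-3/2}$. On $\mathcal E$, (11) and Lemma 7 show that $z^s\in\mathcal R$ for $s<\tau$, and that $\|e^s\|\lesssim\gamma^2L^{-2}(1-\eta/4)^s$ for $s\le\tau$.

Suppose $\tau=\infty$. The optimal rescaling $\alpha$ of the normalized iterate satisfies
$$|\alpha-1|=|x^{\star\mathsf H}(\alpha x^t-x^\star)|\le\operatorname{dist}(z^t,z^\star)\le\|e^t\|.$$
Since $A(\alpha x^t-x^\star)=\alpha Aw^t+(\alpha-1)Ax^\star$, all three conclusions of Theorem 3 follow. A finite $\tau\ge m$ is impossible, since it would give $\|Aw^\tau\|_\infty\le2\sqrt Ke^{-\eta m/4}<\gamma L^{-3/2}$.

For $t<m$, take $\mathcal B=\mathcal E\cap\{\tau=t\}$, the blocks $\xi_l=a_l$, and
$$\varphi_l(a,\omega)=\max_{s\le t}|a^{\mathsf H}w^s|.$$
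Then $\Theta>\gamma L^{-3/2}$ on $\mathcal B$.

### 8.3 Step 3: comparing two runs

**(a)** Since $\sqrt L\,\|w'^s\|\lesssim\gamma\Theta'$, the Gaussian tail bound gives $q=m^{-20}$.

**(b)** Let $\omega,\omega'\in\mathcal B$ be $l$-neighbors, and let $s\in[t)$. Sample $l$ contributes to $F^s$ the term
$$-\big(r\,b_la_l^{\mathsf H}x^s,\ \bar r\,a_lb_l^{\mathsf H}h^s\big),$$
where $r=-y_l$ if $s={\rm in}$ and $r=(\mathcal AD^s)_l$ otherwise. By (B1) and Lemma 7,
$$|r|\lesssim\sqrt L\beta/\gamma,\qquad|a_l^{\mathsf H}x^s|\lesssim\sqrt L+\Theta,\qquad|b_l^{\mathsf H}h^s|\lesssim(1+\Theta)\beta/\gamma.$$
Using $\|b_l\|=\sqrt{K/m}$ and (9), we see that this term has norm
$$\lesssim\frac{\sqrt{KL}\,\beta^2(1+\Theta)}{\gamma^2}\le\frac{\gamma^2L^{-3/2}(1+\Theta)}{\sqrt K}\lesssim\frac{\gamma\Theta}{\sqrt K}.$$
The same holds for $\omega'$.

The rest of $F^s$ and $F'^s$ comes from a common map, namely $\Phi^s$ for the data with $a_l=0$. For $s\ge0$, the RIC of those data contains both $z^s$ and $z'^s$. Lemma 6 therefore gives
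$$\|F^s-F'^s\|\lesssim\gamma\|e^s-e'^s\|+\gamma(\Theta+\Theta')/\sqrt K.$$
By Lemma 5 and (1) with $\varepsilon_s=1$, we get $\|e^s-e'^s\|\lesssim\gamma(\Theta+\Theta')/\sqrt K$ for $s\le t$. Multiplying by $\|a_l\|\le2\sqrt K$ proves (b).

Lemma 1 yields $\mathbb P(\mathcal E,\tau<\infty)\le m^{-18}$. Theorem 3 follows. ∎

## 9 Discussions

The mechanism is the one identified in [1]: contraction limits the influence of any single block of data. What Lemma 1 adds is that stability needs to be checked only between runs already known to be incoherent until the last step. Two limitations remain.

- *Rank and conditioning.* We have not improved the factor $\mu^3r^3$ in Theorem 2, nor tracked the dependence on $\kappa$. The sharper estimates of [6] may be compatible with this argument.
- *Dependent designs.* Lemma 1 requires each block to be independent of the remaining data, so it does not directly cover designs without such blocks.

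## References

1. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. *Found. Comput. Math.* 20 (2020). arXiv:1711.10467.
2. N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110 (2013).
3. Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28 (2018).
4. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48 (2020).
5. E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inf. Theory* 61 (2015).
6. J. Chen, D. Liu, X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. arXiv:1901.06116.
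7. S. Bhojanapalli, P. Jain. Universal matrix completion. *ICML* (2014).
8. Y. Li, Y. Liang, A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. *ICML* (2016).
9. L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. arXiv:1803.07554.
10. J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.
11. C. Cui, G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.
12. A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory* 60 (2014).
13. X. Li, S. Ling, T. Strohmer, K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. arXiv:1606.04933.
14. Y. Chen, J. Fan, B. Wang, Y. Yan. Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs. arXiv:2008.01724.
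15. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR* 2 (2002).
16. S. Kutin, P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI* (2002). arXiv:1301.0579.
17. R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240.
18. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
19. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press (2013).
20. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).

## Appendix A. Concentration estimates

None of the estimates here involves the iterates. Besides the usual Gaussian, $\chi^2$ and binomial tail bounds, we use the following results. The variables $Z_j$ are independent.

- **Matrix Bernstein** [18, Theorem 6.1.1]. Let the $Z_j$ be centered $d_1\times d_2$ matrices with $\|Z_j\|\le R$. Suppose $\|\sum\mathbb EZ_jZ_j^{\mathsf H}\|$ and $\|\sum\mathbb EZ_j^{\mathsf H}Z_j\|$ are at most $v$. Then $\|\sum Z_j\|\lesssim\sqrt{vu}+Ru$ with probability at least $1-(d_1+d_2)e^{-u}$.
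- **Scalar bounds** [19, Chapter 2]. If $\sum\mathbb E|Z_j|^k\le k!\,vR^{k-2}/2$ for all $k\ge2$, the same bound holds for $|\sum(Z_j-\mathbb EZ_j)|$. If $Z_j\ge0$, then $\mathbb P\{\sum(Z_j-\mathbb EZ_j)\le-u\}\le\exp(-u^2/(2\sum\mathbb EZ_j^2))$.
- **Gaussian concentration** [19, Chapter 10]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $u$ with probability at most $e^{-u^2/2}$.
- **Independent entries** [20, Corollary 3.12 and Remark 3.13]. Consider a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $R$. If the variances in each row sum to at most $v$, its norm is $\lesssim\sqrt v+R\sqrt{\log n}$ with probability at least $1-n^{-10}$.

### A.1 Phase retrieval

(P1) consists of the standard bounds for Gaussian vectors and their sample covariance.

For (P2), fix a unit vector $v$ and let $Z_j=y_j\mathbf 1\{y_j\le25L\}(a_j^\top v)^2$. For $k\ge2$, Cauchy–Schwarz gives
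$$\mathbb EZ_j^k\le(25L)^{k-2}\,\mathbb E\big[y_j^2(a_j^\top v)^{2k}\big]\lesssim k!\,(100L)^{k-2}.$$
So $\frac1m\sum Z_j$ is within $\gamma/4$ of its mean, except with probability $2e^{-\gamma^2m/(CL)}$. Take a union bound over a $1/4$-net of size $9^n$. The truncation is inactive under (P1), and it shifts the mean by $O(n^{-5})$.

For (P3), fix $l$ and unit vectors $x,v$. The variables $(a_j^\top x)^2(a_j^\top v)^2$ are nonnegative, with mean $1+2(x^\top v)^2$ and second moment at most $105$. The required lower bound, with $\gamma/2$ in place of $\gamma$, thus fails with probability at most $e^{-\gamma^2m/C}$. Take a union bound over $l$ and over $n^{-3}$-nets for $x$ and $v$, which contain $e^{O(nL)}$ pairs. Under (P1) the expression is $O(n^2)$-Lipschitz in $(x,v)$, so the bound extends to all unit vectors. Homogeneity gives (P3).

### A.2 Matrix completion

Truncating the noise entries at $C\sigma\sqrt L$ changes nothing outside an event of probability $n^{-20}$. It shifts their means by at most $\sigma n^{-20}$, which is negligible both here and in Section 7.3.

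The bound for independent entries now gives (M1), because $np\ge L^2$. The first part of (M2) holds when each row has at most $2np$ samples, which follows from the Chernoff bound. For the second part, apply matrix Bernstein to $\sum_kW_{jk}X_k^{\star\top}X_k^\star$, with $R$ and $v$ both $\lesssim\beta^2/p$. By (2), the resulting bound is $\lesssim\sqrt{\nu L/(np)}\le\gamma^2$.

### A.3 Blind deconvolution

**(B1).** Since $K\ge20L$, the bounds fail for a given $j$ with probability $O(m^{-20})$.

**(B2).** We have $\mathbb E\,\mathcal A^*\mathcal A=I$, so both operators are centered sums over the samples. Truncate the $j$th summand to the event that $a_j$ obeys (B1). By Cauchy–Schwarz, this shifts the mean of either sum by $O(m^{-5})$.

The summands of $\mathcal P\mathcal A^*\mathcal A\mathcal P$ are positive semidefinite, with norm
$$\|\mathcal P(b_ja_j^{\mathsf H})\|_{\rm F}^2\le|b_j^{\mathsf H}h^\star|^2\|a_j\|^2+\|b_j\|^2|a_j^{\mathsf H}x^\star|^2\lesssim\theta^2L.$$
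Their means sum to at most $\mathcal P$, so $v\lesssim\theta^2L$.

The summands $y_jb_ja_j^{\mathsf H}$ of $M$ have norm $\lesssim\theta^2\sqrt L$. They also have $v\lesssim\theta^2L$, because $|y_j|^2\lesssim\mu^2L/m$, $\sum_jb_jb_j^{\mathsf H}=I$ and $\sum_j\|b_j\|^2=K$.

Matrix Bernstein gives (B2) in both cases. Setting $a_l=0$ removes one summand, of norm $\lesssim\theta^2L$, so (B2) persists. That (B1) and (B3) persist is immediate.

**(B3).** Fix a unit vector $g\in\mathbb C^K$. The distance from the standard complex Gaussian vector $Ag$ to the set $\{\|\cdot\|_\infty\le5\sqrt L\}$ is $1$-Lipschitz and has median $0$. So it is $\lesssim\sqrt K$ with probability at least $1-e^{-5K}$. On that event,
$$\|v\circ Ag\|\lesssim\sqrt L\,\|v\|+\sqrt K\,\|v\|_\infty\qquad\text{for all }v.$$
A union bound over a $1/2$-net of size $25^K$ proves (B3).

**(B4).** Let $d_{jk}$ be the cyclic distance between $j$ and $k$ modulo $m$. Summing a geometric series gives $|Q_{jk}|\le1/(1+d_{jk})$, and hence the first bound.

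Since $Q$ is a projection, $\sum_i|Q_{ji}|^2=Q_{jj}=K/m$. For each $i$, at least one of $d_{ji}$ and $d_{ik}$ is $d_{jk}/2$ or more. Therefore
$$\sum_i|Q_{ji}Q_{ik}|^2\le\frac{8K/m}{(1+d_{jk})^2}.$$
The variables $\Lambda_{ii}$ are independent, centered and sub-exponential. By Bernstein's inequality, with probability $1-O(m^{-10})$,
$$|(Q\Lambda Q)_{jk}|\lesssim\frac{L\sqrt{K/m}}{1+d_{jk}}\qquad\text{for all }j,k.$$
Summing over $k$ proves the second bound. ∎
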